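# Optimal Design for Reward Modeling: Regret Bounds from a Variance Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models for language models are trained on human comparisons, which are expensive to collect. Scheid et al. (2024) select these comparisons offline with an optimal design, and bound the simple regret of the resulting algorithm, ODPO, with high probability. We give a short, self-contained proof of their theorem, for the same estimator, every regularization parameter and every confidence level. It uses no concentration theorem and no moment generating function. We condition on the failure event and treat the conditioned labels as the answers of a biased labeler. A variance computation controls the noise, and the probability of the event controls the bias. The resulting bound is sharper than the original one. The same variance computation also proves the matching lower bound, with a constant larger by a factor $e^5$.

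## 1 Introduction

Reinforcement learning from human feedback (RLHF) aligns a language model using comparisons between pairs of its outputs (Christiano et al., 2017). Only a small share of the available pairs can be shown to labelers, and these pairs usually have to be chosen before any answer comes back.

For linear rewards in dimension $d$, Scheid et al. (2024) make this choice with an optimal design. Their main theorem states that, with about $T$ labels, ODPO has simple regret of order $d/\sqrt T$ up to logarithmic factors. Its proof rests on a self-normalized martingale inequality. Related fixed-design analyses rest instead on a tail inequality for quadratic forms (see Section 5).

Neither tool is needed. A bound on the *expected* regret only takes a variance computation, and that computation remains valid when the labels are biased and dependent. Labels conditioned on an event of probability $\delta$ are of this kind, and their expected total squared bias is at most $\frac12\log(1/\delta)$. Conditioning on failure therefore turns the bound in expectation into a bound in probability.

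This paper makes three contributions.

- We prove the upper bound of Scheid et al. (2024, Theorem 1) from first principles, in a stronger form.
- The same inequality bounds the expected regret with no logarithmic factor, and covers labelers who deviate from the model.
- We prove their lower bound without divergences or hypothesis tests, and improve it from $d\,e^{-5}/(4\sqrt T)$ to $d/(4\sqrt T)$.

Conditioning on an event and paying for it in entropy is an idea of Marton (1986, 1996). Our contribution is to use it to reduce the analysis of ODPO to second moments.

## 2 Setting

### 2.1 RLHF as a Dueling Bandit Problem

We keep the model of Scheid et al. (2024). Each prompt $n\in[N]$ has a finite set $\mathcal A_n\subset\mathbb R^d$ of embedded completions. The reward of a completion $a$ is $\langle\theta^\star,a\rangle$, where $\theta^\star$ is unknown. A duel between two completions of one prompt is represented by their difference, which lies in

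$$\mathcal B=\bigcup_{n\in[N]}(\mathcal A_n-\mathcal A_n).$$

We exclude the case $\mathcal B=\{0\}$, where there is nothing to learn. In the Bradley–Terry model, each query of $b\in\mathcal B$ returns an independent label in $\{0,1\}$ with mean $\sigma(\langle\theta^\star,b\rangle)$, where $\sigma(x)=1/(1+e^{-x})$.

Once the labels are collected, an algorithm recommends some $\hat a_n\in\mathcal A_n$ for each prompt. Its *simple regret* is

$$\mathcal R=\max_{n\in[N]}\max_{a\in\mathcal A_n}\langle\theta^\star,a-\hat a_n\rangle .$$

**Assumption 1 (Boundedness).** The parameter $\theta^\star$ and all the sets $\mathcal A_n$ lie in the closed Euclidean unit ball.

In particular, $\mathcal R\le2$ and $\|b\|\le2$ for all $b\in\mathcal B$.

### 2.2 Parameter Estimation

*Score and design matrix.* Fix $\lambda>0$ and write $\|x\|_A^2=x^\top Ax$. For duels $b_1,\dots,b_m$ with labels $Y_1,\dots,Y_m$, set

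$$V=\lambda I+\sum_{s=1}^m b_sb_s^\top,\qquad S(\theta)=\sum_{s=1}^m\bigl(Y_s-\sigma(\langle\theta,b_s\rangle)\bigr)b_s-\lambda\theta .$$

The score $S$ is the gradient of the regularized log-likelihood. The projected maximum likelihood estimator is

$$\hat\theta^P\in\operatorname*{argmin}_{\|\theta\|\le1}\ \|S(\theta)\|_{V^{-1}}. \tag{1}$$

Scheid et al. write this objective as $\|H(\theta)-H(\hat\theta)\|_{V^{-1}}$, where $H(\theta)=\sum_sY_sb_s-S(\theta)$ and $\hat\theta$ is the unconstrained maximizer of the regularized log-likelihood. Since $S(\hat\theta)=0$, the two definitions agree.

*The variance computation.* Let $\mathbb Q$ be any joint law of the labels, and let $q_s=\mathbb Q(Y_s=1\mid Y_1,\dots,Y_{s-1})$. Suppose that each vector $w_s$ is determined by $Y_1,\dots,Y_{s-1}$. Then, for any norm given by an inner product,

$$\mathbb E_{\mathbb Q}\Bigl\|\sum_s(Y_s-q_s)w_s\Bigr\|^2=\sum_s\mathbb E_{\mathbb Q}\bigl[q_s(1-q_s)\|w_s\|^2\bigr]\le\frac14\sum_s\mathbb E_{\mathbb Q}\|w_s\|^2. \tag{2}$$

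Indeed, $Y_s-q_s$ has mean zero given the earlier labels, so the cross terms vanish.

## 3 Offline Algorithm

### 3.1 ODPO and Its Regret

A *design* is a probability distribution $\pi$ on $\mathcal B$. Set

$$M(\pi)=\sum_{b\in\mathcal B}\pi(b)\,bb^\top,\qquad g(\pi)=\max_{b\in\mathcal B}\|b\|^2_{M(\pi)^{-1}} .$$

The inverse is taken on $\operatorname{span}\mathcal B$, and $g(\pi)=\infty$ if it does not exist. A design $\hat\pi$ is a *$(1+\epsilon)$-approximation* of the optimal design if $g(\hat\pi)\le(1+\epsilon)\min_\pi g(\pi)$. Kiefer and Wolfowitz (1960) showed that $\min_\pi g(\pi)\le d$, and Appendix B recalls the short proof.

> **Algorithm 1: ODPO** (Scheid et al., 2024). Input: $T\ge1$, $\lambda>0$, $\epsilon>0$.
>
> 1. Compute a $(1+\epsilon)$-approximation $\hat\pi$ of the optimal design.
> 2. Query each $b\in\mathcal B$ exactly $\lceil T\hat\pi(b)\rceil$ times. List the queries as $b_1,\dots,b_m$.
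> 3. Compute $\hat\theta^P$ from (1) and recommend $\hat a_n\in\operatorname{argmax}_{a\in\mathcal A_n}\langle\hat\theta^P,a\rangle$.

Ties may be broken arbitrarily. The duels are fixed in advance, so under the true law $\mathbb P$ the labels are independent, with means $p_s=\sigma(\langle\theta^\star,b_s\rangle)$.

The first lemma is deterministic. It reduces the regret to the score at the true parameter.

**Lemma 1.** *Under Assumption 1, for every value of the labels,*

$$\mathcal R\le20\sqrt{(1+\epsilon)d/T}\;\|S(\theta^\star)\|_{V^{-1}} .$$

The second lemma says that the score can be large on average only over an unlikely event.

**Lemma 2.** *Under Assumption 1, for every event $E$ determined by the labels with $\mathbb P(E)>0$,*

$$\mathbb E\bigl[\|S(\theta^\star)\|_{V^{-1}}\bigm|E\bigr]\le\frac{\sqrt d}2+\sqrt{\lambda+\frac12\log\frac1{\mathbb P(E)}} .$$

Taking for $E$ the event that the score is large gives the main theorem.

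**Theorem 1.** *Let $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$, ODPO satisfies*

$$\mathcal R\le20\sqrt{\frac{(1+\epsilon)d}T}\left[\frac{\sqrt d}2+\sqrt{\lambda+\frac12\log\frac1\delta}\right]. \tag{3}$$

*If $T\ge d^2$, then on the same event*

$$\mathcal R\le20(1+\epsilon)\sqrt{\frac dT}\left[\sqrt{2\log\frac1\delta+d\log\Bigl(\lambda^{1-1/d}+\frac{4T}{d\lambda^{1/d}}\Bigr)}+\sqrt\lambda\right]. \tag{4}$$

Inequality (4) is Theorem 1 of Scheid et al. (2024). Taking for $E$ the whole sample space removes the logarithm from their bound in expectation.

**Corollary 1.** *Under Assumption 1, ODPO with $\epsilon=1/2$ and $\lambda=1/d$ satisfies $\mathbb E[\mathcal R]\le13(d+2)/\sqrt T$.*

The proofs are in Appendix A.

### 3.2 Extension to Imperfect Labelers

Real labelers may be biased, and may be influenced by earlier answers. Suppose that the labels follow any law $\mathbb Q$ with $|q_s-p_s|\le\eta$ for all $s$. Lemma 1 and inequality (5), from the proof of Lemma 2, then give

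$$\mathbb E_{\mathbb Q}[\mathcal R]\le20\sqrt{\frac{(1+\epsilon)d}T}\left[\frac{\sqrt d}2+\sqrt{\lambda+m\eta^2}\right].$$

When $m$ is of order $T$, the bias costs an additive term of order $\eta\sqrt d$.

## 4 Lower Bound

The variance of the score also limits how fast the mean recommendation of any algorithm can move with the parameter. On a hypercube, the best action jumps whenever a coordinate of the parameter changes sign, and no algorithm can follow such jumps.

**Theorem 2.** *Let $d\ge1$ and $T\ge d^2/4$, and consider a single prompt with $\mathcal A_1=\{\pm1/\sqrt d\}^d$. For every algorithm that queries $T$ duels, possibly adaptively and at random, there is a $\theta^\star$ in the unit ball such that*

$$\mathbb E[\mathcal R]\ge\frac d{4\sqrt T}.$$

Scheid et al. (2024) bound the expected regret from below by $d\,e^{-5}/(4\sqrt T)$, for $d\ge16$ and $T\ge d^2$.

To compare Theorem 2 with Corollary 1, we must count the extra labels caused by rounding. By Carathéodory's theorem, $\hat\pi$ can be given a support of size at most $d(d+1)/2+1$ without changing $M(\hat\pi)$. For $T\ge d^2$, ODPO then uses $m\le3T$ labels. Its worst-case expected regret is thus optimal up to a universal constant, even among adaptive algorithms.

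## 5 Related Work

The model, the algorithm and the bound (4) are due to Scheid et al. (2024). Lemma 1 condenses the deterministic part of their argument, whose projection step goes back to Filippi et al. (2010). We use a scalar monotonicity inequality in place of their matrix-valued Taylor remainder. The main change is in the probabilistic part. There they combine Hoeffding's lemma, the self-normalized inequality of Abbasi-Yadkori et al. (2011) and a determinant estimate, and then tune $\delta$ to bound the expectation. Lemma 2 replaces all four steps.

The closest alternative is the fixed-design analysis of Shah et al. (2016) and Zhu et al. (2023), which Mukherjee et al. (2024) combine with optimal design. It concerns the constrained maximum likelihood estimator and leaves the constants unspecified. It already avoids the factor $\log T$, so we do not claim that rate as new. Its probabilistic input is the tail inequality for quadratic forms of Hsu et al. (2012), which could also be combined with Lemma 1. That route starts from Hoeffding's lemma, introduces an auxiliary Gaussian vector, computes the moment generating function of a Gaussian quadratic form, and ends with a Chernoff bound. In our proof, the scalar inequality $\mathrm{kl}(q,p)\ge2(q-p)^2$ plays the part of Hoeffding's lemma, and the remaining steps give way to (2) and Cauchy–Schwarz. The tail bound, the expectation bound and the bound for imperfect labelers then come from one inequality.

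Conditioning, followed by the chain rule for entropy and Pinsker's inequality, is the basis of Marton's approach to concentration of measure (Marton, 1986, 1996; see also Dembo, 1997). Splitting a process into a martingale and a drift controlled by entropy is familiar from Föllmer's drift in the Gaussian setting (see Lehec, 2013). Because the score is affine in the labels, we can use these ideas directly, with no coupling or transportation inequality.

Hypercube instances are standard in bandit lower bounds (Lattimore and Szepesvári, 2020, Chapter 24). Scheid et al. (2024) and Das et al. (2025) analyze them for preference feedback with the Bretagnolle–Huber inequality. We use instead the covariance identity behind the Cramér–Rao bound, which also underlies the van Trees inequality (Gill and Levit, 1995) and the score attack of Cai et al. (2023). Han et al. (2026) apply the van Trees inequality to the design of comparisons, for a different, KL-regularized objective.

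## 6 Conclusion

The upper and lower bounds for offline preference collection both follow from the variance computation (2). Under the law conditioned on failure, it gives the high-probability guarantee for ODPO. Under the true law, it shows that no algorithm has a better worst-case rate. The two bounds place the minimax expected simple regret at order $d/\sqrt T$ once $T$ is at least of order $d^2$.

## Appendix A: Proofs

**Proof of Lemma 1.** Let $\Delta=\hat\theta^P-\theta^\star$. Both $\langle\hat\theta^P,b_s\rangle$ and $\langle\theta^\star,b_s\rangle$ lie in $[-2,2]$, where $\sigma'(x)=1/(2+2\cosh x)\ge1/10$. Hence

$$\frac{\|\Delta\|_V^2}{10}\le\sum_s\bigl(\sigma(\langle\hat\theta^P,b_s\rangle)-p_s\bigr)\langle\Delta,b_s\rangle+\lambda\|\Delta\|^2=\langle\Delta,S(\theta^\star)-S(\hat\theta^P)\rangle\le2\|\Delta\|_V\|S(\theta^\star)\|_{V^{-1}} .$$

The last step uses Cauchy–Schwarz and the minimality in (1). So $\|\Delta\|_V\le20\|S(\theta^\star)\|_{V^{-1}}$.

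The regret equals $\langle\theta^\star,b\rangle$ for some $b=a-\hat a_n\in\mathcal B$, and $\langle\hat\theta^P,b\rangle\le0$ by the choice of $\hat a_n$. By Cauchy–Schwarz on $\operatorname{span}\mathcal B$ and the inequality $T\,M(\hat\pi)\preceq V$,

$$\mathcal R\le|\langle\Delta,b\rangle|\le\sqrt{g(\hat\pi)}\,\|\Delta\|_{M(\hat\pi)}\le\sqrt{(1+\epsilon)d/T}\;\|\Delta\|_V .\qquad\blacksquare$$

**Proof of Lemma 2.** Let $\mathbb Q$ be any law of the labels, with conditional means $q_s$ as in (2). Split the score into noise and bias:

$$S(\theta^\star)=Z+D,\qquad Z=\sum_s(Y_s-q_s)b_s,\qquad D=\sum_s(q_s-p_s)b_s-\lambda\theta^\star .$$

Since $\sum_s\|b_s\|_{V^{-1}}^2=\operatorname{tr}(I-\lambda V^{-1})\le d$, inequality (2) gives $\mathbb E_{\mathbb Q}\|Z\|_{V^{-1}}^2\le d/4$. For every $u$, Cauchy–Schwarz gives

$$\langle u,D\rangle^2\le\Bigl(\sum_s\langle u,b_s\rangle^2+\lambda\|u\|^2\Bigr)\Bigl(\sum_s(q_s-p_s)^2+\lambda\|\theta^\star\|^2\Bigr).$$

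The first factor is $\|u\|_V^2$, so the choice $u=V^{-1}D$ yields $\|D\|_{V^{-1}}^2\le\lambda+\sum_s(q_s-p_s)^2$. By the triangle inequality and Jensen's inequality,

$$\mathbb E_{\mathbb Q}\|S(\theta^\star)\|_{V^{-1}}\le\frac{\sqrt d}2+\sqrt{\lambda+\mathbb E_{\mathbb Q}\sum_s(q_s-p_s)^2}. \tag{5}$$

Now take $\mathbb Q=\mathbb P(\cdot\mid E)$. Every label sequence $y\in E$ satisfies $\mathbb Q(y)/\mathbb P(y)=1/\mathbb P(E)$. Factor this ratio one label at a time, take logarithms and average under $\mathbb Q$. With the convention $0\log0=0$, this gives

$$\log\frac1{\mathbb P(E)}=\mathbb E_{\mathbb Q}\sum_s\mathrm{kl}(q_s,p_s),\qquad\text{where }\ \mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

The function $q\mapsto\mathrm{kl}(q,p)$ and its derivative vanish at $p$, and its second derivative is $1/(q(1-q))\ge4$. Hence $\mathrm{kl}(q,p)\ge2(q-p)^2$. The expectation on the right of (5) is therefore at most $\frac12\log(1/\mathbb P(E))$. $\blacksquare$

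**Proof of Theorem 1.** Let $\rho$ be the bracket in (3), and let $E=\{\|S(\theta^\star)\|_{V^{-1}}>\rho\}$. If $\mathbb P(E)>\delta$, Lemma 2 gives the contradiction

$$\rho<\mathbb E\bigl[\|S(\theta^\star)\|_{V^{-1}}\bigm|E\bigr]\le\rho .$$

So $\mathbb P(E)\le\delta$, and Lemma 1 gives (3) outside $E$.

It remains to compare the two bounds when $T\ge d^2$. Put $\tau=4T/d\ge4$ and $\ell=\log(1/\delta)$. The argument of the second logarithm in (4) is

$$x=\frac{\lambda+\tau}{\lambda^{1/d}}\ge\frac{\lambda+\tau}{\max(1,\lambda)}>1 .$$

If $\lambda>\tau$, the right side of (4) is at least $20\sqrt{d\lambda/T}>40$, whereas $\mathcal R\le2$. If $\lambda\le\tau$, then $x\ge2$, so $\log x\ge1/2$ and

$$\rho\le\sqrt{d/4}+\sqrt{\ell/2}+\sqrt\lambda\le\sqrt{d/2+\ell}+\sqrt\lambda\le\sqrt{2\ell+d\log x}+\sqrt\lambda .$$

Since $\sqrt{1+\epsilon}\le1+\epsilon$, inequality (4) follows from (3). $\blacksquare$

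**Proof of Corollary 1.** Lemma 1 and Lemma 2 with $\mathbb P(E)=1$ give

$$\mathbb E[\mathcal R]\le20\sqrt{\frac{3d}{2T}}\Bigl(\frac{\sqrt d}2+\frac1{\sqrt d}\Bigr)=\sqrt{150}\;\frac{d+2}{\sqrt T}\le\frac{13(d+2)}{\sqrt T}.\qquad\blacksquare$$

**Proof of Theorem 2.** Set $\gamma=\sqrt d/(2\sqrt T)$. The cube $\Theta=\{\pm\gamma\}^d$ lies in the unit ball because $T\ge d^2/4$. We bound the expected regret from below on average over $\Theta$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

The duel $B_t$ is then a function of the earlier labels, and the recommendation $\hat a$ is a function of all the labels. Let $f_i(\theta)=\mathbb E_\theta[\hat a^{(i)}]$, where the superscript denotes the $i$-th coordinate. This is a finite sum over label sequences, and differentiating their probabilities gives

$$\partial_if_i(\theta)=\mathbb E_\theta\Bigl[\hat a^{(i)}\sum_{t=1}^T\bigl(Y_t-\sigma(\langle\theta,B_t\rangle)\bigr)B_t^{(i)}\Bigr].$$

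We have $|\hat a^{(i)}|=1/\sqrt d$ and $|B_t^{(i)}|\le2/\sqrt d$. By (2), the inner sum has second moment at most $T/d$. Hence $|\partial_if_i|\le\sqrt T/d$ everywhere.

Pair the vertices of $\Theta$ that differ only in coordinate $i$. On a pair $\theta^+,\theta^-$ whose $i$-th coordinates are $\gamma$ and $-\gamma$, the average of $\theta^{(i)}f_i(\theta)$ is

$$\frac\gamma2\bigl(f_i(\theta^+)-f_i(\theta^-)\bigr)\le\frac{\gamma^2\sqrt T}d .$$

Summing over $i$, the average over $\Theta$ of $\mathbb E_\theta\langle\theta,\hat a\rangle$ is at most $\gamma^2\sqrt T$. The best action earns $\gamma\sqrt d$ for every $\theta\in\Theta$. Some $\theta^\star\in\Theta$ therefore has expected regret at least

$$\gamma\sqrt d-\gamma^2\sqrt T=\frac d{4\sqrt T}.\qquad\blacksquare$$

## Appendix B: Supplementary Theorem

We include the classical proof of the one fact about optimal designs that we use.

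**Theorem 3** (Kiefer and Wolfowitz, 1960)**.** *There is a design $\pi$ with $g(\pi)\le d$.*

**Proof.** Work in $\operatorname{span}\mathcal B$, which has dimension $r\le d$. Let $\pi$ maximize $\det M(\pi)$ over the simplex, and write $M=M(\pi)$. The uniform design has positive determinant, so $M$ is invertible. For each $b\in\mathcal B$, the function $t\mapsto\log\det\bigl((1-t)M+t\,bb^\top\bigr)$ on $[0,1)$ is largest at $t=0$. Its derivative there, which equals $\|b\|_{M^{-1}}^2-r$, is thus at most zero. $\blacksquare$
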